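# What Hubs Cannot Do for Graph Neural Networks: Cuts vs Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical depth-vs-width lower bounds for message-passing graph neural networks (GNN$_{\rm mp}$) come from the CONGEST model, where every edge of a bottleneck carries its own message. This paper counts the nodes of the bottleneck instead and obtains two stronger bounds. First, subgraph verification and the approximation of minimum spanning trees, minimum cuts and shortest paths need depth $\Omega(\sqrt{n/(w\log n)})$ at width $w$, already on $n$-node graphs of diameter two. The previous bound is trivial on such graphs, where CONGEST finds a minimum spanning tree in $O(\log n)$ rounds. Second, when messages are no wider than states, detecting a 6-cycle needs depth times width $\Omega(n^{2/3}/\log n)$, up from $\Omega(\sqrt n/\log n)$. Two constructions mark the limits. Up to logarithmic factors, the verification bound is optimal, and the known bound for 4-cycles is attained at every width. The latter confirms the hypothesis that depth and width are exchangeable for that task.

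## 1 Introduction

How large must a graph neural network be before it can represent a given task? Loukas (2020a) answered this for many tasks with one reduction. A network of depth $d$ and width $w$ can be run as a $d$-round CONGEST algorithm with messages of $O(w\log n)$ bits, so distributed lower bounds become lower bounds on $d$ and $w$.

This route has reached its limit for several of his problems. On graphs of constant diameter $\delta$, it gives $d=\Omega((n/(w\log n))^{\gamma})$ with $\gamma=\frac12-\frac1{2(\delta-1)}$. For minimum spanning trees, CONGEST algorithms attain this exponent (Kogan & Parter, 2021), and $O(\log n)$ rounds suffice when $\delta=2$ (Lotker et al., 2006). For even cycles, it gives a *capacity* $dw=\Omega(\sqrt n/\log n)$. Any polynomial improvement for 6-cycles in CONGEST would imply new circuit lower bounds (Censor-Hillel et al., 2020).

The reduction, however, is generous to nodes of high degree, which I call *hubs*. In CONGEST, a hub sends a separate message along each edge and receives each reply separately. In a neural network, all its neighbors read the same state, and what they send back is summed. I show that each of these two differences has a polynomial price.

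| *problem* | *graphs* | *previous bound* | *this paper* |
|---|---|---|---|
| verification\*, optimization† | diameter 2 | trivial | $d\sqrt w=\Omega(\sqrt{n/\log n})$ |
| verification\*, optimization† | diameter $\le\delta=O(1)$ | $dw^\gamma=\tilde\Omega(n^\gamma)$, $\gamma<\frac12$ | $d\sqrt w=\Omega(\sqrt{n/\log n})$ |
| connectivity, optimization† | planar, diameter 3 | trivial | $d\sqrt w=\Omega(\sqrt{n/\log n})$ |
| 6-cycle detection‡ | all | $dw=\Omega(\sqrt n/\log n)$ | $dw=\Omega(n^{2/3}/\log n)$ |
| 10-cycle detection‡ | all | $dw=\Omega(\sqrt n/\log n)$ | $dw=\Omega(n^{3/5}/\log n)$ |
| verification\*, spanning tree weight | diameter $\le\delta$ | | $d=\tilde O(\delta+\sqrt{n/w})$ suffices |
| 4-cycle detection | all | $dw=\Omega(\sqrt n/\log n)$ | $d=O(1+\sqrt n\log n/w)$ suffices |

Table 1: The results. \*Eight problems, listed in Appendix A. †Approximating the minimum spanning tree, the minimum cut, or the shortest $s$-$t$ path. ‡For messages of dimension $O(w)$. The notation $\tilde O,\tilde\Omega$ hides powers of $\log n$.

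### 1.1 Main results

**I. Bounds that can be raised.** Section 4 gives two reductions whose cost is the number of hubs. The first holds in exactly the model of Loukas (2020a). It treats hubs as players in a number-on-forehead game, and raises $\gamma$ to $1/2$ for every diameter $\delta\ge2$. The second also bounds the message dimension. Applied to two copies of a generalized quadrangle, it raises the exponent for 6-cycles from $1/2$ to $2/3$. No choice of hard instances gets a larger exponent out of this reduction. All lower bounds hold for randomized networks.

**II. Bounds that cannot.** Section 3 constructs deterministic networks of any prescribed width above a constant. One shows that the new verification bound is optimal up to logarithmic factors. The other does the same for the old 4-cycle bound. On the basis of experiments, Loukas (2020a, Section 5) hypothesized that depth and width are exchangeable for 4-cycles. The second construction proves this in his model, up to a factor $O(\log^2 n)$ in capacity.

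### 1.2 Discussion

*A graph can be as hard as any other while looking free of bottlenecks.* The hard graph for verification has diameter two, $O(n)$ edges, bounded treewidth and constant conductance. Rewiring a graph to lower its diameter or enlarge its spectral gap therefore gives no guarantee that a small network will do.

*Neural networks can be exponentially slower than distributed algorithms.* Besides graphs of diameter two, this happens on planar graphs, where CONGEST finds a minimum spanning tree in $\tilde O(\delta)$ rounds (Ghaffari & Haeupler, 2016).

**Relation to previous results.** Loukas (2020b) refined capacity to account for message size and global state, but still measured bottlenecks by edge cuts. The closest work is that of Rohatgi et al. (2024). They proved a $\sqrt n$ bound for a node-labeling task on disjoint paths joined to one hub, by counting the output patterns that the hub can induce. Theorem 4.1 uses their light-cone induction. Counting outputs gives nothing for a yes/no question, and in their graph the hub could read the entire input and announce the answer. The new step is to use three hubs, which jointly give diameter two while each misses part of the input.

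Several ingredients are borrowed. Long paths as a source of delay come from Das Sarma et al. (2012), and number-on-forehead arguments for broadcast models from Drucker et al. (2014). Wiring permutations into cycles follows Barrington (1989) and Elkin et al. (2014). Exchanging partial sums was used for attention layers by Sanford et al. (2023). High-girth graphs give bounds above $\sqrt n$ for weighted or directed girth (Chang et al., 2026; Chechik et al., 2026), but those problems differ from the detection of a fixed short cycle.

The networks of Section 3 adapt known algorithms (Kutten & Peleg, 1998; Drucker et al., 2014) to nodes that can neither address their neighbors individually nor remember what they have read. The main tool is the majority scheme of Upfal & Wigderson (1987). A low-memory spanning tree algorithm for CONGEST is due to Elkin & Goldenfeld (2026).

**Limitations.** The bounds are worst-case. The cycle lower bounds need the restriction on message dimension, and I have no matching upper bound under that restriction. In particular, the $O(n^{2/3})$-round broadcast algorithm for 6-cycles (Fraigniaud et al., 2025) reads every neighbor separately. The networks of Section 3 use wide messages and arbitrary layer functions, as the original model allows. I give no matching networks for minimum cut and shortest path.

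**Notation.** The graph $G=(\mathcal V,\mathcal E)$ is connected and undirected, and its nodes have ids $1,\dots,n$. The set $\mathcal N_i^*$ consists of node $i$ and its neighbors. Logarithms are binary.

## 2 The graph neural network computational model

Starting from its attribute $x_i^{(0)}=a_i$, node $i$ computes in layer $\ell=1,\dots,d$ the state

$$x_i^{(\ell)}=\mathrm{Up}_\ell\Big(\sum_{j\in\mathcal N_i^*}\mathrm{Msg}_\ell\big(x_i^{(\ell-1)},x_j^{(\ell-1)},i,j,a_{i\leftarrow j}\big)\Big),$$

where $a_{i\leftarrow j}$ is an edge attribute. The functions $\mathrm{Msg}_\ell$ and $\mathrm{Up}_\ell$ are arbitrary and may depend on $n$. Entries are fixed-point numbers of $\Theta(\log n)$ bits, and sums are exact.

**Width and message dimension.** The width $w$ is the largest dimension of a state. The message dimension $\mu$ is the largest dimension of a message. As in Loukas (2020a), $\mu$ is unrestricted unless it is mentioned. Each sender can then write into its own coordinates, so a layer can compute any function of a node's *view*: its id, together with the ids, states and edge attributes of $\mathcal N_i^*$. In common architectures, such as that of Xu et al. (2019), $\mu=O(w)$.

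**Outputs.** The lower bounds allow the answer to be any function of a sum

$$\sum_i\sum_{j\in\mathcal N_i^*}\rho\big(x_i^{(d)},x_j^{(d)},i,j,a_{i\leftarrow j}\big),\tag{1}$$

where $\rho$ takes integer values of $O(\log n)$ bits. This covers the output of a designated node, a conjunction, a majority vote, and the weight of a solution marked on nodes or edges. A *randomized* network is a distribution over networks that succeeds with probability at least $2/3$ on each input.

## 3 Sufficient conditions on depth and width

Let $w_0$ be a sufficiently large absolute constant. Proofs are deferred to Appendix B.

**Theorem 3.1.** *For every $n$ and $w\ge w_0$, there is a deterministic GNN$_{\rm mp}$ of width $w$ and depth $O(1+\sqrt n\log n/w)$ in which some node reports a 4-cycle if and only if the graph contains one.*

Together with Corollary 4.1 of Loukas (2020a), this says that once $d$ and $w$ exceed a constant, their product decides the matter. The task is impossible if $dw\le c\sqrt n/\log n$ and possible if $dw\ge C\sqrt n\log n$, for suitable constants $c$ and $C$.

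**Theorem 3.2.** *For every $n$, $\delta$ and $w\ge w_0$, there is a deterministic GNN$_{\rm mp}$ of width $w$ and depth $O((\delta+\sqrt{n/w})\log^4n)$ that, on all graphs of diameter at most $\delta$, solves the eight verification problems and computes the weight of a minimum spanning tree at every node.*

## 4 Impossibility results from hubs

In a *number-on-forehead protocol*, there are inputs $X_1,\dots,X_t$, and player $r$ sees all of them except $X_r$. The players share random bits and write on a common board. For $t=2$, this is ordinary two-party communication.

Fix a graph $G$, its node attributes, and a set $S$ of hubs. Let each $X_r$ determine the attributes of its own set of edges, none of which has both endpoints in $S$. All other attributes are fixed. Let $K_r$ be the set of non-hub endpoints of the edges controlled by $X_r$, and let $B_r$ be the set of nodes at distance less than $d$ from $K_r$ in $G-S$.

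**Theorem 4.1.** *Suppose that no set $\mathcal N_i^*$ meets all of $B_1,\dots,B_t$. Then the answer of any GNN$_{\rm mp}$ of depth $d$ and width $w$ can be computed by a number-on-forehead protocol with $O((|S|\,dw+t)\log n)$ bits.*

When messages are narrow, a hub may also be adjacent to all the inputs, and the inputs may change the topology.

**Theorem 4.2.** *Let $\mathcal V$ be partitioned into $\mathcal V_A$, $S$ and $\mathcal V_B$, with no edge between $\mathcal V_A$ and $\mathcal V_B$. Alice knows the nodes and edges of $G[\mathcal V_A\cup S]$ with their attributes, and Bob knows those of $G[\mathcal V_B\cup S]$. Then they can compute the answer of any GNN$_{\rm mp}$ of depth $d$ and message dimension $\mu$ with $O((|S|\,d\mu+1)\log n)$ bits, whatever its width.*

Both theorems are proved in Appendix B. The graphs behind the following corollaries are constructed in Appendix C.

### 4.1 Verification problems

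Here the attributes mark a subgraph $H$ of $G$, and the network must test a property of $H$.

**Corollary 4.1.** *For all sufficiently large $n$ and every $w$, there is an $n$-node graph of diameter two, with $O(n)$ edges, treewidth $O(1)$ and conductance $\Omega(1)$, on which every randomized GNN$_{\rm mp}$ of width $w$ needs depth*

$$d=\Omega\Big(\sqrt{\frac{n}{w\log n}}\Big)$$

*to solve any one of the eight verification problems.*

By Theorem 3.2, the optimal depth is therefore $\sqrt{n/w}$, up to logarithmic factors, for every constant diameter $\delta\ge2$ and all $w_0\le w\le n$. The diameter cannot be lowered further. In a complete graph, each node sees all states and can carry out a whole phase of Borůvka's algorithm itself, so constant width and depth $O(\log n)$ suffice.

### 4.2 Optimization problems

Now the attributes are positive integer weights, bounded by a polynomial in $n$. The network may return either a value or a solution.

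**Corollary 4.2.** *On the graph of Corollary 4.1, the same depth is needed to approximate the minimum spanning tree, the minimum cut, or the shortest $s$-$t$ path within any factor $\alpha\le n^{O(1)}$.*

One more unit of diameter makes the graph planar.

**Corollary 4.3.** *For all sufficiently large $n$ and every $w$, there is an $n$-node planar graph of treewidth two and diameter three on which the same depth is needed for these three optimization problems. It is also needed to verify that $H$ is connected, contains a cycle, is a cut, or is an $s$-$t$ cut.*

### 4.3 Cycle detection

In this problem the input is the graph itself.

**Corollary 4.4.** *A randomized GNN$_{\rm mp}$ that decides whether an $n$-node graph contains a 6-cycle must have*

$$d\mu=\Omega(n^{2/3}/\log n).$$

*For 10-cycles, it must have $d\mu=\Omega(n^{3/5}/\log n)$.*

Both exponents are the largest that Theorem 4.2 can give:

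**Proposition 4.1.** *Fix $\kappa\ge2$. In the setting of Theorem 4.2, Alice and Bob can detect a $2\kappa$-cycle with $O(\min\{|S|^2,n^{1+1/\kappa}\}\log n)$ bits, for any nonempty $S$. Hence that theorem cannot yield a bound on $d\mu$ above $O(n^{(\kappa+1)/(2\kappa)})$.*

## 5 Conclusion

The CONGEST reduction understates what graph neural networks need, because it lets a hub use its edges independently. Counting hubs shows that verification is as hard at diameter two as at any constant diameter, and that summing narrow messages pushes the cost of 6-cycles to at least $n^{2/3}/\log n$. For verification and for 4-cycles, the depth-width trade-off in the original model is now known up to logarithmic factors. The exact cost of even cycles under narrow messages remains open.

## References

- L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*, 1992.
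- D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.
- C. Benson. Minimal regular graphs of girths eight and twelve. *Canad. J. Math.*, 1966.
- B. Bollobás. On generalized graphs. *Acta Math. Acad. Sci. Hungar.*, 1965.
- J. Bondy, M. Simonovits. Cycles of even length in graphs. *JCTB*, 1974.
- K. Censor-Hillel, O. Fischer, T. Gonen, F. Le Gall, D. Leitersdorf, R. Oshman. Fast distributed algorithms for girth, cycles and small subgraphs. *DISC*, 2020.
- Y.-J. Chang et al. The complexity of distributed minimum weight cycle approximation. arXiv:2603.25368, 2026.
- S. Chechik, G. Lifshitz, D. Mukhtar. Girth approximations in the CONGEST model. arXiv:2603.27601, 2026.
- A. Das Sarma et al. Distributed verification and hardness of distributed approximation. *SICOMP*, 2012.
- A. Drucker, F. Kuhn, R. Oshman. On the power of the congested clique model. *PODC*, 2014.
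- M. Elkin, T. Goldenfeld. Time, message and memory-optimal distributed minimum spanning tree and partwise aggregation. arXiv:2603.12156, 2026.
- M. Elkin, H. Klauck, D. Nanongkai, G. Pandurangan. Can quantum communication speed up distributed computation? *PODC*, 2014.
- P. Fraigniaud, M. Luce, F. Magniez, I. Todinca. Deterministic even-cycle detection in broadcast CONGEST. *ICALP*, 2025.
- M. Ghaffari, B. Haeupler. Distributed algorithms for planar networks II: low-congestion shortcuts, MST, and min-cut. *SODA*, 2016.
- B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIDMA*, 1992.
- S. Kogan, M. Parter. Low-congestion shortcuts in constant diameter graphs. *PODC*, 2021.
- S. Kutten, D. Peleg. Fast distributed construction of small $k$-dominating sets and applications. *J. Algorithms*, 1998.
- Z. Lotker, B. Patt-Shamir, D. Peleg. Distributed MST for constant diameter graphs. *Distributed Computing*, 2006.
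- A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020a.
- A. Loukas. How hard is to distinguish graphs with graph neural networks? *NeurIPS*, 2020b.
- B. Monien. How to find long paths efficiently. *Ann. Discrete Math.*, 1985.
- D. Rohatgi, T. Marwah, Z. Lipton, J. Lu, A. Moitra, A. Risteski. Towards characterizing the value of edge embeddings in graph neural networks. arXiv:2410.09867, 2024.
- C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.
- E. Upfal, A. Wigderson. How to share memory in a distributed system. *JACM*, 1987.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A Definitions and cited results

The *eight verification problems* ask whether $H$ is connected, contains a cycle, is a spanning tree, is bipartite, is a simple path, is a Hamiltonian cycle, is a cut, or is an $s$-$t$ cut. The last two mean that deleting the edges of $H$ disconnects $G$, or separates $s$ from $t$. The *conductance* of $G$ is the minimum, over all bipartitions of the nodes, of the number of crossing edges divided by the smaller of the two degree sums.

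The proofs use five published facts. The first two hold with shared randomness and error $1/3$.

- **F1.** Deciding whether $X,Y\in\{0,1\}^k$ have a common 1 takes $\Omega(k)$ bits of two-party communication (Kalyanasundaram & Schnitger, 1992).
- **F2.** Computing $\mathrm{GIP}(X,Y,Z)=\bigoplus_{i=1}^kX_iY_iZ_i$ takes $\Omega(k)$ bits in the three-player number-on-forehead model (Babai et al., 1992).
- **F3.** For every prime $q$ and $\kappa\in\{3,5\}$, there is a $(q+1)$-regular bipartite graph of girth $2\kappa+2$ with $2(1+q+\dots+q^\kappa)$ nodes. These are the incidence graphs of generalized quadrangles and hexagons (Benson, 1966).
- **F4.** For fixed $\kappa$, an $n$-node graph without a $2\kappa$-cycle has $O(n^{1+1/\kappa})$ edges (Bondy & Simonovits, 1974).
- **F5.** Every family of sets of size at most $a$ has a subfamily of at most $\binom{2a}{a}$ sets with the following property. A set of size at most $a$ that is disjoint from some member of the family is disjoint from some member of the subfamily (Bollobás, 1965; Monien, 1985).

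## B Deferred proofs

### B.1 A fixed schedule for unknown ids

Both networks of Section 3 must handle an unknown small set of ids on a timetable fixed in advance.

**Lemma B.1.** *Let $1\le F\le n$, and let $g$ be the least odd integer with $g\ge\log n+2$. There are $M=64Fg$ slots and sets $\Gamma(1),\dots,\Gamma(n)$ of $g$ slots each, such that every set $\Lambda$ of at most $F$ ids satisfies*

$$\Big|\bigcup_{x\in\Lambda}\Gamma(x)\Big|\ge\frac{g+1}2\,|\Lambda|.$$

*Proof.* Split the slots into $g$ groups of size $64F$, and let each id draw one uniform slot from each group. Fix $\Lambda$ of size $m$ and reveal its $mg$ draws one at a time. Each repeats an earlier draw with conditional probability at most $1/64$. The inequality fails only if at least $m(g-1)/2$ draws are repeats. This has probability at most

$$2^{mg}\,64^{-m(g-1)/2}=2^{-m(2g-3)}\le(2n^2)^{-m}.$$

There are at most $n^m$ sets of size $m$, and $\sum_{m\ge1}(2n)^{-m}<1$ for $n\ge2$. ∎

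### B.2 Proof of Theorem 3.1

Call a node *heavy* if its degree is at least $\sqrt n+1$. Each node stores this flag in the first layer. A node with more than $\sqrt n$ heavy neighbors starts more than $n$ paths of length two. Two of these end at the same node, so it can correctly report a 4-cycle. Assume from now on that no node does so.

Let $\Lambda_u$ be the set of heavy neighbors of $u$ if $u$ is heavy, and the set of all its neighbors otherwise. Then $|\Lambda_u|\le F:=\lfloor\sqrt n\rfloor+1$. By Lemma B.1 and Hall's theorem, $u$ can assign to each $x\in\Lambda_u$ a set of $(g+1)/2$ slots in $\Gamma(x)$, with no slot used twice. It takes the lexicographically first such assignment. The assignment is a function of the view, so it is recomputed in every layer and never stored.

The slots are processed in blocks of $w-2$, one block per layer. Each node writes into its state the ids it has assigned to the current block. In the next layer, a node $v$ reports a 4-cycle if two distinct neighbors $u,u'$ show the same id $x\ne v$ in the same slot. A report is kept until the end. The depth is $O(1+M/w)=O(1+\sqrt n\log n/w)$.

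A report is correct because $v,u,x,u'$ is a 4-cycle. Conversely, given a 4-cycle, name its nodes $v,u,x,u'$ in order, with $x$ heavy if any of the four is. Then $x\in\Lambda_u\cap\Lambda_{u'}$. Both $u$ and $u'$ assign a majority of $\Gamma(x)$ to $x$. The two majorities share a slot, at which $v$ reports. ∎

### B.3 Proof of Theorem 3.2

In the first $\delta$ layers, each node learns its level and parent in a breadth-first tree rooted at node 1. Sums and minima over all nodes then take $O(\delta)$ layers.

**Minima within parts.** Suppose the nodes are partitioned into parts that are connected in $G$. Each node stores a value of $O(\log n)$ bits and an id that labels its part. I claim that all nodes can learn the minimum value of their part in $O((\delta+R)\log^2n)$ layers, where $R=\lceil\sqrt{n/w}\rceil$.

For $R$ layers, each node replaces its value by the minimum over itself and its neighbors in the same part. Afterwards, call a node *active* if a neighbor in its part holds a different value. A part without active nodes is finished. Any other part has more than $R$ nodes, and by connectivity one of its active nodes holds its minimum. So there are at most $F=\lceil n/R\rceil$ unfinished parts.

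Apply Lemma B.1 with this $F$. In a *sweep*, each active node offers the pair (label, value) to every slot of $\Gamma(\text{label})$. The lexicographically least offer to each slot is computed and shown to all nodes, in blocks of $\Theta(w)$ slots:

- At time $j+\delta-i$, a node of level $i$ combines its own offers to block $j$ with the blocks held by its children.
- At time $j+\delta+i$, a node of level $i\ge1$ copies the finished block $j$ from its parent.

A node holds at most two blocks at once, and a sweep takes $O(\delta+M/w)=O(\delta+R\log n)$ layers. A node that sees its own label in a finished slot has learned the minimum of its part. It stops being active when the sweep ends.

If $m$ labels make offers, they occupy more than $mg/2$ slots, and each label wins at most $g$ slots. Thus more than half of them finish, and $O(\log n)$ sweeps prove the claim.

**Merging parts.** Run Borůvka's algorithm from singleton parts, breaking ties by ids. In each phase, every part finds its lightest outgoing edge, whose other end lies in its *target*. Nodes keep the label from the start of the phase as well as a current label. All parts start the phase *free*.

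Go through all bit positions $b$ and both values $\beta\in\{0,1\}$. A free part *moves* if bit $b$ of its old label is $\beta$ and bit $b$ of its target's old label is $1-\beta$. It takes the target's current label, and both parts stop being free. Each such step takes $O(1)$ minimum computations within the old parts.

A free part shares its current label with no other part, and a target does not move in the same step. Hence equal labels always form connected sets, and each move adds one edge of the minimum spanning tree. The old labels of a part and its target differ in some bit, so no part with a target stays free. The number of parts with an outgoing edge therefore at least halves in each phase. In total there are $O(\log^2n)$ minimum computations. An endpoint of each added edge adds its weight to a counter, and the counters are summed at the end.

**Verification.** Allowing only the edges of $H$, or only those outside $H$, labels the components of $H$ or of $G$ without the edges of $H$. Each component contains exactly one node whose id is its label, so components can be counted. Seven of the problems are decided by these labels, the degrees in $H$, and the numbers of nodes, edges and components. For bipartiteness, each node simulates its two copies in the bipartite double cover of $H$. The subgraph is bipartite if and only if the two copies of every node get different labels. ∎

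### B.4 Proof of Theorem 4.1

Assign each node $i$ to a player $r$ for which $\mathcal N_i^*\cap B_r=\emptyset$. No edge at $i$ is controlled by $X_r$, since such an edge would have an endpoint in $K_r\subseteq B_r$.

The players write the hub states on the board, layer by layer. I claim that, given the hub states of layers before $\ell$, player $r$ can compute $x_u^{(\ell)}$ for every non-hub $u$ at distance at least $\ell$ from $K_r$ in $G-S$. For $\ell=0$, the state is a fixed attribute. For $\ell\ge1$, we have $u\notin K_r$, so the player knows the attributes of the edges at $u$. The non-hub neighbors of $u$ are at distance at least $\ell-1$ from $K_r$, so their previous states are known by induction. This proves the claim.

In particular, player $r$ can follow every non-hub outside $B_r$ through all $d$ layers. It therefore knows the view of each hub assigned to it, and writes that hub's next state with $O(w\log n)$ bits. At the end, each player announces the contribution of its nodes to (1). For a randomized network, the shared random bits select the network. ∎

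### B.5 Proof of Theorem 4.2

Alice maintains the states of $\mathcal V_A\cup S$, and Bob those of $\mathcal V_B\cup S$. Each can update the non-hubs on their side alone. For each hub, Alice sends the sum of the messages coming from $\mathcal V_A$, and Bob sends the sum of those coming from $\mathcal V_B$. Each sum has $O(\mu\log n)$ bits. Both know the messages coming from $S$, so both can form the total and apply $\mathrm{Up}_\ell$. The sum (1) splits in the same way. ∎

## C The lower bound constructions

### C.1 Diameter two (Corollaries 4.1 and 4.2)

Set

$$L=\Big\lceil\sqrt{n/(w\log n)}\Big\rceil,\qquad k=\Big\lfloor\frac{n-11}{160L}\Big\rfloor=\Theta(n/L).$$

The inputs are $X,Y,Z\in\{0,1\}^k$.

**A reversible program for GIP.** Take three bits $(a,b,c)$. For each index $i$, define the gates

$$\mathsf A:\ a\leftarrow a\oplus X_i,\qquad\mathsf B:\ b\leftarrow b\oplus Y_ia,\qquad\mathsf C:\ c\leftarrow c\oplus Z_ib.$$

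Each gate permutes the eight states and reads one input. The sequence $\mathsf{ABAB}$ restores $a$ and adds $X_iY_i$ to $b$. Hence $\mathsf{ABABCABABC}$ restores $a$ and $b$ and adds $X_iY_iZ_i$ to $c$. Run these ten gates for $i=1,\dots,k$, and number the states by $u=4a+2b+c$. The $10k$ gates together flip the last bit of $u$ if $\mathrm{GIP}=1$, and do nothing otherwise.

**The graph.** Arrange $N=20kL+1$ columns of eight nodes in a circle. The nodes are $(j,u)$ with $0\le j<N$ and $0\le u<8$. Join consecutive columns by complete bipartite graphs.

Divide columns $1,\dots,N-1$ into $10k$ *stretches* of $2L$ columns, one for each gate in order. A stretch has type $X$, $Y$ or $Z$, according to the input its gate reads. Column 0 has type $X$.

Add three mutually adjacent hubs $h_X,h_Y,h_Z$. The fewer than $160L$ remaining nodes form a padding path of type $X$, whose last node is joined to $(1,0)$. Finally, join each hub to every non-hub whose type differs from its own subscript.

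Any two non-hubs have a common hub neighbor, and a hub reaches every node directly or through another hub. So the diameter is two. There are $O(n)$ edges. Bags made of the hubs, column 0 and two consecutive columns, with small bags for the padding path, show that the treewidth is $O(1)$.

For the conductance, note that each non-hub has degree at most 19 and is adjacent to two hubs. If one side of a bipartition has no hub, at least $2/19$ of its degree sum crosses. Otherwise, two hubs lie on opposite sides. They have at least $32kL=\Omega(n)$ common neighbors, so $\Omega(n)$ edges cross.

**The subgraph.** Let $H^\circ$ contain one perfect matching between each pair of consecutive columns:

- between the two middle columns of a stretch, the permutation of its gate;
- from column $N-1$ to column 0, the map $u\mapsto u+1 \bmod 8$;
- everywhere else, the identity.

Then replace the edge from $(0,0)$ to $(1,0)$ by the detour through $h_Y,h_X,h_Z$ and the padding path. The result is a spanning 2-regular subgraph. Its cycles correspond to the cycles of the permutation obtained by going once around the circle.

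If $\mathrm{GIP}=0$, this permutation is $u\mapsto u+1$, and $H^\circ$ is a Hamiltonian cycle. If $\mathrm{GIP}=1$, it fixes each odd $u$ and sends each even $u$ to $u+2$. In that case, $H^\circ$ consists of one cycle containing the detour and four cycles of odd length $N$.

Let $H$ be $H^\circ$ without the edge $h_Yh_X$, and put $s=(0,1)$ and $t=(0,3)$. If $\mathrm{GIP}=0$, then $H$ is a Hamiltonian path. If $\mathrm{GIP}=1$, then $H$ is disconnected and contains odd cycles, and $s$ and $t$ lie in different components. So each of the following tests determines GIP:

- whether $H^\circ$ is a Hamiltonian cycle;
- whether $H$ is connected, contains a cycle, is a spanning tree, is bipartite, or is a simple path;
- whether $\mathcal E\setminus H$ is a cut, or an $s$-$t$ cut.

**The weights.** Let $W=\lceil\alpha^2\rceil|\mathcal E|+1$. Give the edges of $H$ weight 1 and all others weight $W$. The minimum spanning tree and the shortest $s$-$t$ path both weigh at most $|\mathcal E|$ if $\mathrm{GIP}=0$, and at least $W$ otherwise. With the two weights swapped, the minimum cut weighs at least $W$ if $\mathrm{GIP}=0$, and at most $|\mathcal E|$ otherwise. In each case, an $\alpha$-approximation determines GIP.

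**The bound.** If $d\ge L$, there is nothing to prove. Suppose that $1\le d<L$. Only the attributes of edges between the two middle columns of a stretch depend on the inputs. Hence $B_X$ lies within the stretches of type $X$, and likewise for $Y$ and $Z$.

The closed neighborhood of $h_X$ therefore misses $B_X$, and likewise for the other two hubs. The closed neighborhood of a non-hub meets at most two stretches, so it also misses one of the three sets. Theorem 4.1 and F2 now give $dw\log n=\Omega(k)=\Omega(n/L)$. Since $L\ge2$, we have $n/(w\log n)\ge L^2/4$, and so $d=\Omega(L)$. ∎

### C.2 Planar graphs (Corollary 4.3)

Keep $L$ as above and let $k=\lfloor(n-2)/(2L)\rfloor$. Take two adjacent hubs $s,t$ and $k$ disjoint paths of $2L$ nodes. Join $s$ to the first half of each path and $t$ to the second half. Attach any remaining nodes to $s$ as leaves.

The diameter is three. Each path forms, together with the hubs, an outerplanar graph. Gluing these graphs along the edge $st$ keeps the treewidth at two, so the result is planar.

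The subgraph $H$ spans all nodes and contains all path edges and leaf edges. For $X,Y\in\{0,1\}^k$, the bit $X_i$ controls the edge from $s$ to the first node of path $i$. The bit $Y_i$ controls the edge from $t$ to its last node. Two encodings are used.

1. Include $st$, and include a controlled edge when its bit is 0. Then $H$ is connected if and only if $X$ and $Y$ have no common 1. This handles connectivity and, by taking the complement of $H$, cuts. With the weights of C.1, it also handles the minimum spanning tree and the minimum cut.
2. Exclude $st$, and include a controlled edge when its bit is 1. Then $H$ connects $s$ to $t$ if and only if there is a common 1. This handles $s$-$t$ cuts and shortest paths in the same way. Adding $st$ creates a cycle under the same condition.

If $d<L$, then $B_X$ and $B_Y$ lie among the first and the last $L-1$ nodes of the paths, respectively. No closed neighborhood meets both. Theorem 4.1 and F1 give $dw\log n=\Omega(n/L)$, and so $d=\Omega(L)$ as before. ∎

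### C.3 Even cycles (Corollary 4.4)

Let $\kappa\in\{3,5\}$, let $q$ be a prime, and take the graph $Q$ of F3.

**Hubs.** Fix an edge of $Q$. Grow a tree of depth $\kappa$ from each of its endpoints, away from that edge. Each tree has $q^j$ nodes at depth $j$. The girth makes all these nodes distinct, and by the count in F3 they are all the nodes of $Q$.

The remaining $q$ edges at each leaf lead to other leaves. Since $Q$ is bipartite, they lead to leaves of the opposite tree. Call these $q^{\kappa+1}$ edges *bridges*.

Let $I$ and $J$ be the nodes at depth $(\kappa+1)/2$ in the two trees, so that $|I|=|J|=q^{(\kappa+1)/2}$. Each bridge lies on a path of length $\kappa$ from the ancestor $i\in I$ of one endpoint to the ancestor $j\in J$ of the other. Two bridges with the same pair $(i,j)$ would create a cycle of length at most $2\kappa$. Since there are exactly $|I||J|$ bridges, they are in bijection with $I\times J$.

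**The graph.** The hubs are $S=I\cup J$, and the inputs are $X,Y\in\{0,1\}^{I\times J}$. Discard the nodes above $S$. Below each hub, hang two copies of its subtree, one for Alice and one for Bob. Alice includes her copy of bridge $(i,j)$ when $X_{ij}=1$, and Bob includes his when $Y_{ij}=1$.

To make the graph connected, give Alice one more node $z$, joined to each hub by a separate path of length $\kappa$. There are $O(q^\kappa)$ nodes in total. Choose the largest prime $q$ for which this number is at most $n$, and attach the remaining nodes as a pendant path at $z$. By Bertrand's postulate, $q=\Theta(n^{1/\kappa})$.

**Claim.** The graph has a $2\kappa$-cycle if and only if $X_{ij}=Y_{ij}=1$ for some pair $(i,j)$.

If such a pair exists, the two copies of the path from $i$ to $j$ form the cycle.

For the converse, consider a path between two distinct hubs that avoids $z$. It must descend to a leaf, cross a bridge, and climb to a hub. Its length is therefore at least $\kappa$, with equality only for the path of a single bridge. In particular, every cycle through $z$ has length at least $3\kappa$.

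Apart from $z$ and its paths, each player's side together with the hubs is a subgraph of $Q$, and so has no $2\kappa$-cycle. A $2\kappa$-cycle must therefore use both sides. It passes through at least two hubs, which split it into segments of length at least $\kappa$. So it has exactly two segments, one on each side, each of length $\kappa$ and with the same endpoints. They are the two copies of the path of one bridge. This proves the claim.

**The bound.** Theorem 4.2 and F1 give

$$q^{(\kappa+1)/2}\,d\mu\log n=\Omega(q^{\kappa+1}),\qquad\text{so}\qquad d\mu=\Omega\big(n^{(\kappa+1)/(2\kappa)}/\log n\big).$$

The exponent is $2/3$ for $\kappa=3$ and $3/5$ for $\kappa=5$. ∎

### C.4 The limit of the method (Proposition 4.1)

Alice first checks whether her side contains a $2\kappa$-cycle. If it does not, it has $O(n^{1+1/\kappa})$ edges by F4, and she can send all of them.

Alternatively, for each pair of hubs and each length below $2\kappa$, she considers the paths of that length between the two hubs whose interior lies in $\mathcal V_A$. She applies F5, with $a=2\kappa$, to their interiors and sends the $O(1)$ paths that remain. This takes $O(|S|^2\log n)$ bits.

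A $2\kappa$-cycle that is not contained in her side either lies in Bob's side or passes through at least two hubs. In the latter case, its segments through $\mathcal V_A$ can be replaced one at a time by transmitted paths of the same length that avoid the rest of the cycle. Bob therefore finds a $2\kappa$-cycle whenever one exists.

Dividing the cheaper of the two costs by $|S|\log n$ leaves at most $O(\min\{|S|,\,n^{1+1/\kappa}/|S|\})=O(n^{(\kappa+1)/(2\kappa)})$. ∎
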